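# Cyclic Collapse: How Subset Noise Keeps OSEM, MART and Iterative Proportional Fitting from Reaching a Limit Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered-subsets expectation maximization (OSEM), the multiplicative algebraic reconstruction technique (MART) and iterative proportional fitting (IPF) fit a nonnegative vector to data, one subset of the data at a time. On inconsistent data they have long been observed to approach a limit cycle, and it has been an open problem whether they always do. We show that they do not. The mechanism is a periodic form of the *stochastic collapse* of mini-batch gradient descent: fluctuations between subsets vanish on sparse vectors and can attract the iterates towards them. We construct problems in which the union of three sparse invariant sets is attractive, although each set is eventually left. The iterates approach no cycle of any period, and even their running averages fail to converge. One example with nine unknowns covers all three algorithms, from the uniform start and from almost every start. Two subsets suffice for OSEM and three margins for IPF, and both numbers are optimal. The failure survives perturbations of the problem. It also occurs with arbitrarily small relative noise, on data from which full-batch EM recovers the true image exactly.

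## 1 Introduction

Cycling through subsets of the data is a standard way to accelerate an iterative fit. In emission tomography, it turns the EM algorithm [19] into OSEM [16]. MART [13] uses one measurement at a time, and IPF [9] one margin of a contingency table at a time. When no nonnegative vector fits all the data, the subsets pull in different directions. The usual description is that the iterates then settle into a *limit cycle*, with one limit for each subset [16, 4, 20]. For the additive analogue of MART this is a theorem [18]. For MART itself, Byrne records it as an open question [6], and he reports the same unproved behavior for the block methods [4].

Our approach comes from Chen, Kunin, Yamamura and Ganguli [7]. They observed that mini-batch noise has no component transverse to certain invariant sets of simple models. The noise is therefore multiplicative near those sets, and it can make them attractive even when the full-batch dynamics is repelled. OSEM is a mini-batch method, and images with a zero pixel form such invariant sets. We use this mechanism to answer the limit cycle question in the negative. The paper makes four contributions.

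1. We identify the invariant sets shared by the algorithms, and a class of problems on which they coincide (Sec. 3).
2. We give a sufficient condition for *cyclic collapse*, a form of attraction that excludes limit cycles of every period. It yields a counterexample for OSEM with two balanced subsets (Sec. 4).
3. We construct a $4\times4\times4$ table with nine nonzero cells on which IPF, MART and OSEM all undergo cyclic collapse from almost every start (Sec. 5).
4. We extend the failure to open sets of problems, fixed relaxation, arbitrarily small noise, and tables started from the uniform distribution (Sec. 6).

## 2 Related Work

**Consistent data and vanishing steps.** When an exact solution exists, convergence is known for IPF [8], for OSEM with balanced subsets [16], and for MART and Byrne's rescaled block methods [5, 6]. On inconsistent data, modified algorithms converge if their step sizes decrease suitably [3, 1]. Full-batch EM converges to a maximizer of the Poisson likelihood [19]. We study the original subset algorithms, with fixed steps.

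**Limit cycles.** Tanabe [18] proved that Kaczmarz's method has a limit cycle for every linear system, and Eggermont, Herman and Lent [10] treated block versions. For IPF, the strongest general result we know concerns two margins. Gietl and Reffel [12] showed that the even and the odd iterates each converge, even when the zeros of the initial matrix make the prescribed row and column sums unattainable. Brossard and Leuridan [2] give a further treatment. Vomlel [20] discusses the cycling seen with several inconsistent margins. We know of no earlier proof or counterexample for three margins, for MART, or for OSEM.

**Collapse and heteroclinic cycles.** From [7] we take the idea that mini-batching can attract a method to sparse invariant sets, and the analysis through the logarithm of the distance to them. Our subsets come in a fixed order, so the fluctuations are periodic and the proofs are deterministic. The limiting dynamics we build is a version of the cyclic competition of May and Leonard [17], and our Lyapunov functions adapt theirs (see also [15]). That invariant sets make heteroclinic cycles robust is classical [14], as is the non-convergence of time averages near attracting ones [11]. Our contribution is to realize such dynamics inside these fitting algorithms.

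## 3 Invariant Sets of Multiplicative Subset Methods

Let $A=(a_{ij})$ be a nonnegative matrix and $y$ a positive data vector. We call the unknown $x$ an *image* and its coordinates *pixels*. The rows are divided into subsets $I_1,\dots,I_M$, which are visited cyclically. Put
$$r_i=\frac{y_i}{(Ax)_i},\qquad t_{mj}=\sum_{i\in I_m}a_{ij},\qquad t_m=\max_j t_{mj}.$$
The step for subset $m$ multiplies $x_j$ by the following factor, with sums over $i\in I_m$.

| Method | Multiplier |
|---|---|
| OSEM [16] | $t_{mj}^{-1}\sum_i a_{ij}r_i$ |
| RBI-EMML [5] | $1+t_m^{-1}\sum_i a_{ij}(r_i-1)$ |
| RBI-SMART [5] | $\exp\big(t_m^{-1}\sum_i a_{ij}\log r_i\big)$ |

MART applies the last rule to one row at a time. Full-batch EM is OSEM with $M=1$. The subsets are *balanced* if $t_{mj}$ does not depend on $m$. A *pass* visits every subset once, and $x(k)$ denotes the image after $k$ passes.

**Definition 3.1 (Limit Cycle).** The iterates approach a limit cycle if, for some $d\ge1$, each of the sequences $k\mapsto x(dk+i)$, $0\le i<d$, converges.

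The open problem concerns $d=1$. We will exclude every $d$.

**Proposition 3.1 (Partition Problems).** *Suppose the rows in each subset are the indicators of the blocks of a partition of the pixels. Then the subsets are balanced, and all four methods process a subset by the IPF step*
$$x_j\leftarrow x_j\,\frac{y_B}{\sum_{l\in B}x_l}\qquad\text{for each block $B$ and each } j\in B. \tag{1}$$

Indeed, every $t_{mj}$ equals one, and different rows of a subset involve disjoint sets of pixels.

**Sparse invariant sets.** Every update is multiplicative, so each set $\{x_j=0\}$ is invariant for every subset and all data. Attraction to it is governed by the sum of the logarithms of the multipliers. For balanced OSEM at a fixed image, the full-batch multiplier is the arithmetic mean of the subset multipliers, whereas a pass compounds them. The image also changes between steps, so that one pixel can suppress another without being suppressed equally in return. We exploit this asymmetry.

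## 4 Subset Noise Can Attract the Iterates to a Cycle of Invariant Sets

From now on, indices that take three values are read modulo 3. We write $\Delta$ for the change over one pass.

**Definition 4.1 (Cyclic Collapse).** A sequence of positive images $x(k)$ undergoes cyclic collapse if it has three pixels $u_1,u_2,u_3$ such that

1. the product $u_1(k)u_2(k)u_3(k)$ tends to zero exponentially fast;
2. none of the three sequences $u_j(k)$ tends to zero;
3. the averages $\frac1k\sum_{i<k}x(i)$ do not converge.

The first property says that the union of three invariant sets attracts the iterates. The second says that no single one retains them. The third rules out a limit cycle, since an asymptotically periodic sequence has convergent averages.

**Theorem 4.1 (A Sufficient Condition for Cyclic Collapse).** *Let $q_j(k)$ be a fixed positive multiple of $u_j(k)$, and let $\ell_j(k)$ differ from $\log q_j(k)$ by a bounded amount. Suppose there are positive constants $\sigma,\sigma',c_1,c_2,h,\delta,\kappa$ such that, for all large $k$, we have $\sigma\le q_1+q_2+q_3\le\sigma'$ and*
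$$\Big|h^{-1}\Delta(\ell_{j+1}-\ell_{j+2})-\big(c_1q_{j+1}+c_2q_{j+2}-(c_1+c_2)q_j\big)\Big|\le\delta\quad\text{for each } j. \tag{2}$$
*Suppose also that*
$$\limsup_{k\to\infty}\frac{\log(q_1q_2q_3)}{hk}\le-\kappa. \tag{3}$$
*If $\delta<\min\{\sigma c_1,\sigma c_2,\kappa/4\}$, then $x(k)$ undergoes cyclic collapse.*

Condition (3) is attraction to the sparse images. Condition (2) says that while one pixel is absent, a second drives out the third. The proof is in App. A.

**An illustrative example.** Take six pixels $u_j,s_j$, let $X=u_1+u_2+u_3$, and use the following eight measurements.

| Subset | Measured quantity | Datum |
|---|---|---|
| 1 | $X/2$ | $1$ |
| 1 | $s_j+u_j/2$, for $j=1,2,3$ | $\varepsilon^2$ |
| 2 | $(1-5\varepsilon^3)X$ | $1$ |
| 2 | $s_j+\varepsilon^3(2u_j+3u_{j-1})$, for $j=1,2,3$ | $1$ |

The first subset stores information about $u_j$ in $s_j$. The second feeds it back to $u_j$ and $u_{j-1}$. To first order in $\varepsilon$, the proportions $u_j/X$ follow an unstable rock-paper-scissors dynamics.

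**Theorem 4.2 (Two Subsets).** *For all sufficiently small $\varepsilon>0$, OSEM on this problem undergoes cyclic collapse from $u=(2,1,1)$, $s=(1,1,1)$. If the column of $u_1$ is doubled, it does so from the all-ones image. In both cases the subsets are balanced.*

We prove this in App. B. Since OSEM with one subset converges [19], two is the least possible number.

## 5 Cyclic Collapse in Iterative Proportional Fitting

The preceding example uses finely graded weights. We now give a partition problem, which treats all the algorithms at once. There are nine pixels $u_j,v_j,s_j$ and three partitions. Partition $m$ has the following blocks.

| Block | Pixels | Datum |
|---|---|---|
| $\mathsf U_m$ | $u_m,\ u_{m-1},\ s_m$ | $10$ |
| $\mathsf V_m$ | $v_m,\ v_{m-1},\ s_{m-1}$ | $100$ |
| $\mathsf P_m$ | $u_{m+1},\ v_{m+1}$ | $\varepsilon$ |
| $\mathsf S_m$ | $s_{m+1}$ | $1$ |

Label each pixel by the three blocks that contain it. The problem then becomes classical IPF on a $4\times4\times4$ table supported on the cyclic shifts of
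$$(\mathsf U,\mathsf U,\mathsf P),\qquad(\mathsf V,\mathsf V,\mathsf P),\qquad(\mathsf U,\mathsf V,\mathsf S).$$
All three prescribed margins equal $(10,100,\varepsilon,1)$.

Let $T$ be the map given by one pass, and let
$$\Omega=\{x\in\mathbb R_{\ge0}^9:\ s_j>0 \text{ and } u_j+v_j>0\text{ for all }j\}.$$
Every block has positive mass on $\Omega$. Hence $T$ maps $\Omega$ into itself, and $T(x)_i=x_iG_i(x)$ with each $G_i$ positive and continuous on $\Omega$.

**Theorem 5.1 (Three Margins).** *For all sufficiently small $\varepsilon>0$, the following hold.*

*(a) The iterates undergo cyclic collapse from the all-ones image.*

*(b) They undergo cyclic collapse from Lebesgue-almost every image in $\mathbb R^9_{>0}$.*

*(c) There are $\omega>0$ and a compact subset of $\Omega$ such that every positive sequence satisfying*
$$|\log x_i(0)|\le\omega,\qquad \big|\log x_i(k+1)-\log T(x(k))_i\big|\le\omega\quad\text{for all } i,k \tag{4}$$
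*stays in that set and undergoes cyclic collapse.*

By Proposition 3.1, this answers the limit cycle question for IPF, MART, OSEM, RBI-EMML and RBI-SMART. By [12], IPF needs at least three margins to fail.

**The slow dynamics.** Each pair $(u_j,v_j)$ is reset to total mass $\varepsilon$ once per pass, but it remembers its proportions. Set
$$p_j=\frac{u_j}{u_j+v_j},\qquad \ell_j=\log\frac{u_j}{v_j},\qquad h=\frac{\varepsilon}{10}.$$
We show in App. C that after three passes,
$$\Delta\ell_j=h\big(f_j(p)+O(\varepsilon)\big),\qquad f_j(p)=22-131p_j-220p_{j-1}-111p_{j+1}. \tag{5}$$
The inequalities $220>131>111$ give the cyclic competition (2). The inequality $220+111>2\cdot131$ drives the attraction (3).

## 6 Cyclic Collapse Is Robust

Part (c) of Theorem 5.1 transfers the collapse to any procedure whose pass is close to $T$. We give four consequences, proved in App. D. In the first three, the iteration starts from the all-ones image.

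**Corollary 6.1 (An Open Set of Problems).** *For all nonnegative $(A,y)$ sufficiently close to the problem of Theorem 5.1, each of OSEM, MART, RBI-EMML and RBI-SMART undergoes cyclic collapse. This includes an open set of problems with strictly positive matrices of full column rank.*

**Corollary 6.2 (Fixed Relaxation).** *Fix $\lambda\in(0,1)$ and replace $t_m^{-1}$ by $\lambda t_m^{-1}$ in RBI-EMML, RBI-SMART or MART. There is a partition problem on which the relaxed method undergoes cyclic collapse.*

The data in Sec. 5 are far from consistent. The next result removes this feature. It also shows that, as in [7], the collapse can be caused entirely by mini-batching.

**Corollary 6.3 (Arbitrarily Small Noise).** *For every $\eta\in(0,1)$ there are a partition problem with eleven pixels and a strictly positive image $x^*$ such that:*

1. *$|y_i-(Ax^*)_i|\le\eta\,(Ax^*)_i$ for every $i$;*
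2. *$x^*$ is the unique maximizer of the Poisson likelihood, and full-batch EM converges to it;*
3. *OSEM and MART undergo cyclic collapse.*

In probabilistic modeling, IPF is usually started from the uniform distribution and given overlapping margins [20]. The failure occurs there too.

**Corollary 6.4 (Uniform Initial Table).** *There are four prescribed margins of a $4\times4\times4\times2$ table, all with the same total, for which IPF started from the uniform table approaches no limit cycle.*

## 7 Conclusion

Multiplicative subset methods need not approach a limit cycle on inconsistent data, and averaging their passes need not restore convergence. Subset noise can attract them to a union of sparse invariant sets while preventing them from settling on any one.

**Limitations and future directions.** Our examples are designed, and we do not claim that cyclic collapse is typical of real scanners. We have not computed how small $\varepsilon$ must be. Corollary 6.3 uses $O(1/\eta)$ subsets, so it leaves open the case of a fixed matrix with vanishing noise. Our tables have zeros either in the initial table or in one prescribed margin, and we do not know what happens when both are strictly positive. Random ordering of the subsets is also not covered.

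## A Proof of Theorem 4.1

Property 1 of Definition 4.1 follows from (3). The bounds on $q_1+q_2+q_3$ show that $\max_j\ell_j$ is bounded above and below.

For property 2, suppose $q_j\to0$. By (2),
$$\liminf_{k\to\infty}\Delta(\ell_{j+1}-\ell_{j+2})\ge h\big(\sigma\min\{c_1,c_2\}-\delta\big)>0.$$
Since $\ell_{j+1}$ is bounded above, $q_{j+2}\to0$. The same argument with $j+2$ in place of $j$ gives $q_{j+1}\to0$. This contradicts $q_1+q_2+q_3\ge\sigma$.

For property 3, suppose the averages of $x(k)$ converge. Then so do those of $q(k)$. Summing (2) shows that, for each $i\ne j$, the limit points of $(\ell_i-\ell_j)/(hk)$ lie in an interval of length $2\delta$.

Since $\sum_j\ell_j\ge\max_j\ell_j+2\min_j\ell_j$, condition (3) gives
$$\limsup_{k\to\infty}\frac{\min_j\ell_j-\max_j\ell_j}{hk}\le-\frac\kappa2.$$
Some ordered pair $(i,j)$ attains the minimum and the maximum for infinitely many $k$. For this pair,
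$$\limsup_{k\to\infty}\frac{\ell_i-\ell_j}{hk}\le-\frac\kappa2+2\delta<0.$$
Thus $q_i\to0$, contradicting property 2. ∎

## B Proof of Theorem 4.2

Here and in App. C, for $p\in\mathbb R^3$ we write
$$\Sigma=p_1+p_2+p_3,\qquad D=\frac12\sum_j\Big(p_j-\frac\Sigma3\Big)^2=\frac{\Sigma^2}3-\sum_jp_jp_{j+1}.$$
In these two appendices, constants in $O(\cdot)$ are absolute.

Every column sums to one within each subset. Let $p_j=u_j/X$, and suppose a pass begins with $1\le X\le4$ and $\frac12\le s_j\le1$. The first subset gives
$$u_j'=u_j\Big(\frac1X+\frac{\varepsilon^2}{2s_j+u_j}\Big)=p_j\big(1+O(\varepsilon^2)\big),\qquad s_j'=\frac{\varepsilon^2}{1+u_j/(2s_j)}\ge\frac{\varepsilon^2}5.$$
Put $r_j=\big(s_j'+\varepsilon^3(2u_j'+3u_{j-1}')\big)^{-1}$, so that $\varepsilon^2r_j=1+u_j/(2s_j)+O(\varepsilon)$. The second subset gives
$$u_j''=u_j'\Big(\frac1{X'}+\varepsilon^3(2r_j+3r_{j+1})\Big),\qquad s_j''=s_j'r_j.$$
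Hence $1\le X''\le1+O(\varepsilon)$ and $1-O(\varepsilon)\le s_j''\le1$. By induction, these bounds hold after every pass. After the first pass, $p=(\frac12,\frac14,\frac14)+O(\varepsilon)$.

In every later pass, $\varepsilon^2r_j=1+p_j/2+O(\varepsilon)$. With $h=\varepsilon/2$ and $\phi_j=2p_j+3p_{j+1}$, we obtain $u_j''=p_j\big(1+5\varepsilon+h\phi_j+O(\varepsilon^2)\big)$. Therefore
$$\Delta\log p_j=h\big(\phi_j-p\cdot\phi+O(\varepsilon)\big).$$
Direct calculation, using $\Sigma=1$, gives
$$\phi_{j+1}-\phi_{j+2}=2p_{j+1}+p_{j+2}-3p_j,\qquad \sum_j(\phi_j-p\cdot\phi)=-3D.$$

The part of the simplex where $p_1p_2p_3\le1/30$ is compact and omits the center. So $D\ge d_0$ there, for an absolute constant $d_0>0$. After the first pass, $p_1p_2p_3=1/32+O(\varepsilon)$. For small $\varepsilon$, the logarithm of this product therefore falls by at least $2d_0h$ in every later pass. Theorem 4.1 applies with $q=u$, $\ell=\log p$, $(c_1,c_2)=(2,1)$, $\sigma=1$, $\kappa=2d_0$ and $\delta=O(\varepsilon)$.

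Finally, doubling a column of $A$ and halving the corresponding pixel leaves all OSEM multipliers unchanged and preserves balance. This gives the statement for the all-ones image. ∎

## C Proof of Theorem 5.1

### C.1 The pass map

**Lemma C.1.** *Let $\varepsilon$ be small and $x(0)\in\Omega$. Put $(\nu_1,\nu_2,\nu_3)=(1,100,10)$. For $k\ge3$, the image $x(k)$ satisfies*
$$s_j=\nu_j\big(1+O(\varepsilon)\big),\qquad u_j+v_j=\varepsilon\nu_j\big(1+O(\varepsilon)\big). \tag{6}$$
*There are an absolute constant $R$ and variables $\zeta(k)\in\mathbb R^2$, with $|\zeta(k)|\le R$ for $k\ge2$, such that for these $k$*
$$\Delta\ell=h\big(f(p)+10\zeta_1(1,0,1)+E_1(p,\zeta,\varepsilon)\big),\qquad \zeta(k+1)=E_2(p,\zeta,\varepsilon). \tag{7}$$
*The functions $E_1,E_2$ and their first derivatives in $(p,\zeta)$ are $O(\varepsilon)$ on $[0,1]^3\times\{|\zeta|\le R\}$. For positive images, $x(k)$ is a smooth function of $(\ell(k),\zeta(k))$.*

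If $u_j$ or $v_j$ vanishes, $\Delta\ell_j$ means $\log(G_{u_j}/G_{v_j})$. The lemma gives $\zeta(k)=O(\varepsilon)$ for $k\ge3$, and hence (5).

*Proof.* Number the steps $n=1,2,\dots$. Let $\alpha_n$ and $\beta_n$ be the multipliers of $\mathsf U_n$ and $\mathsf V_n$ at step $n$. Let $\pi_n$ be the value of $u_n/(u_n+v_n)$ just before that step.

Step $n-1$ sets $u_n+v_n=\varepsilon$ and $s_n=1$. For $n\ge3$, we therefore have exactly
$$\alpha_n=\frac{10}{1+\varepsilon\pi_n+\varepsilon\alpha_{n-1}\pi_{n-1}},\qquad
\beta_n=\frac{100}{\alpha_{n-1}+\varepsilon(1-\pi_n)+\varepsilon\beta_{n-1}(1-\pi_{n-1})}. \tag{8}$$
These formulas give, in turn:

- $\alpha_n\le10$ for $n\ge3$;
- $\alpha_n\ge10/(1+11\varepsilon)$ for $n\ge4$;
- $\beta_n\le10(1+11\varepsilon)$ for $n\ge5$;
- $\beta_n=10+O(\varepsilon)$ for $n\ge6$.

At the end of a pass, the pixels with index $1$, $2$ and $3$ have undergone zero, two and one steps since their last reset. This proves (6).

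Write $\alpha_n=10e^{\varepsilon a_n}$ and $\beta_n=10e^{\varepsilon b_n}$. Then $a_n,b_n=O(1)$ for $n\ge6$, and (8) becomes
$$\begin{aligned}
a_n&=-\varepsilon^{-1}\log\big(1+\varepsilon\pi_n+10\varepsilon e^{\varepsilon a_{n-1}}\pi_{n-1}\big),\\
b_n&=-\varepsilon^{-1}\log\big(e^{\varepsilon a_{n-1}}+\tfrac{\varepsilon}{10}(1-\pi_n)+\varepsilon e^{\varepsilon b_{n-1}}(1-\pi_{n-1})\big).
\end{aligned} \tag{9}$$
The right sides extend smoothly to $\varepsilon=0$, because the logarithms vanish there. Step $n$ adds $\varepsilon(a_n-b_n)$ to $\ell_n$ and to $\ell_{n-1}$, and leaves $\ell_{n+1}$ unchanged.

Fix $k\ge2$, write $p=p(k)$, and renumber step $3k$ as step $0$. Let $\psi(z,t)=ze^t/(1-z+ze^t)$, which is smooth on $[0,1]\times\mathbb R$. Then
$$\pi_0=\psi\big(p_3,-\varepsilon(a_0-b_0)\big),\quad \pi_1=p_1,\quad\pi_2=p_2,\quad \pi_3=\psi\big(p_3,\varepsilon(a_1-b_1)\big).$$
So $a_n$ and $b_n$, for $n=1,2,3$, are smooth functions of $(p,a_0,b_0,\varepsilon)$, including at $\varepsilon=0$. Define
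$$\bar a_n=-p_n-10p_{n-1},\qquad \bar b_n=-\bar a_{n-1}-\tfrac1{10}(1-p_n)-(1-p_{n-1}),$$
and set $\zeta(k)=(a_0-\bar a_3,\ b_0-\bar b_3)$. This vector is bounded by an absolute constant.

At $\varepsilon=0$, (9) gives $a_n=\bar a_n$ for $n=1,2,3$. It also gives $b_1=\bar b_1-\zeta_1$ and $b_n=\bar b_n$ for $n=2,3$. Moreover,
$$10(\bar a_n-\bar b_n)=11-11p_n-120p_{n-1}-100p_{n+1}.$$
Adding these expressions for $n=j$ and $n=j+1$ gives $f_j(p)$. Thus (7) holds with smooth functions $E_1,E_2$ that vanish at $\varepsilon=0$. The stated bounds follow by compactness.

Finally, a positive image is recovered from $(\ell,\zeta)$ by
$$s_1=1,\quad (u_1,v_1)=\varepsilon(p_1,1-p_1),\quad s_3=\alpha_0,\quad (u_3,v_3)=\varepsilon\big(\alpha_0\pi_0,\ \beta_0(1-\pi_0)\big),$$
$$u_2=10-u_3-s_3,\qquad v_2=u_2e^{-\ell_2},\qquad s_2=100-v_2-v_3.\qquad∎$$

### C.2 Attraction to the sparse images

Call a sequence $\ell(k)\in\mathbb R^3$ a *$\delta$-orbit* if $0<h\le\delta$ and $|\Delta\ell_j-hf_j(p)|\le h\delta$ for all $j$ and $k$, where $p_j=e^{\ell_j}/(1+e^{\ell_j})$. Define
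$$N=\sum_j\log(1+e^{\ell_j})=-\sum_j\log(1-p_j),\qquad W=\sum_j\ell_j-3\log\big(e^{N/3}-1\big).$$
By strict convexity of $t\mapsto\log(1+e^t)$, we have $W\le0$, with equality exactly on the diagonal $p_1=p_2=p_3$. The function $e^W$ extends continuously to the compact set
$$\mathcal P=\{p\in[0,1)^3:\ 1/10\le N\le1/3\}.$$
The field $f$ vanishes at $p_j=1/21$. Let $\ell^*$ and $N^*$ be the corresponding values of $\ell$ and $N$.

**Lemma C.2.** *Fix $\rho>0$. For every sufficiently small $w>0$ there are $\delta_0,\kappa>0$ such that every $\delta$-orbit with $\delta\le\delta_0$ has the following properties.*

*(i) It enters $\mathcal P$ and never leaves.*

*(ii) If $W\le-w$ at some time when $p\in\mathcal P$, then $\limsup_k(hk)^{-1}\log(p_1p_2p_3)\le-\kappa$.*

*(iii) Otherwise $|\ell(k)-\ell^*|\le\rho$ for all large $k$.*

*Proof.* Direct calculation gives
$$\sum_jf_j=66-462\Sigma,\qquad p\cdot f=22\Sigma-154\Sigma^2+69D. \tag{10}$$

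(i) The first and second derivatives of $N$ in $\ell_j$ are $p_j$ and $p_j(1-p_j)$. Hence
$$\Delta N=h\big(p\cdot f+O(\delta\Sigma)\big). \tag{11}$$
We have $0\le D\le\Sigma^2/3$ and $1-e^{-N}\le\Sigma\le N$. If $N\le1/8$, then $p\cdot f\ge2\Sigma$. If $N\ge1/4$, then $\Sigma>1/5$ and $p\cdot f\le22\Sigma-131\Sigma^2\le-4\Sigma$. For small $\delta$, it follows that $\Delta N\ge h\Sigma$ in the first case and $\Delta N\le-h\Sigma$ in the second. Since always $|\Delta N|=O(h)$, this proves (i).

(ii) Put $\hat p=1-e^{-N/3}$. Then $\partial W/\partial\ell_j=1-p_j/\hat p$, so (10) gives
$$\nabla W\cdot f=\frac{(66-462\Sigma)(\hat p-\Sigma/3)-69D}{\hat p}.$$
Let $\mu_a$ and $\mu_g$ be the arithmetic and geometric means of the numbers $1-p_j$. Then $\hat p-\Sigma/3=\mu_a-\mu_g\ge0$.

If $\Sigma\ge1/7$, the first term of the numerator is nonpositive. If $\Sigma<1/7$, all $1-p_j$ lie in $[6/7,1]$. Taylor's formula for the logarithm around $\mu_a$ then gives
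$$\mu_a-\mu_g\le\log\mu_a-\log\mu_g\le\frac13\sum_j\frac{(p_j-\Sigma/3)^2}{2(6/7)^2}\le\frac D2.$$
In both cases $\nabla W\cdot f\le-36D$. The first two derivatives of $W$ in $\ell$ are bounded where $N\ge1/20$. Therefore, on $\mathcal P$,
$$\Delta W\le h\big(-36D+O(\delta)\big).$$

By compactness, $D\ge d_w>0$ on $\mathcal P\cap\{e^W\le e^{-w}\}$. Set $\kappa=18d_w$. For small $\delta$, once the orbit is in this set, $W$ falls by at least $\kappa h$ in every pass. Since $\log(p_1p_2p_3)=W+O(1)$ on $\mathcal P$, this proves (ii).

(iii) On the diagonal, $p\cdot f=\Sigma(22-154\Sigma)$ has the sign of $N^*-N$. As $w\to0$, the compact sets $\mathcal P\cap\{W\ge-w\}$ shrink to the diagonal part of $\mathcal P$.

Fix $\rho'>0$. For small $w$ and $\delta$, (11) shows that on this set $N$ moves towards $N^*$ by at least a fixed multiple of $h$ whenever $|N-N^*|\ge\rho'$. Its steps are $O(h)$, so eventually $|N-N^*|\le2\rho'$. For small enough $\rho'$ and $w$, this bound and $W\ge-w$ imply $|\ell-\ell^*|\le\rho$. ∎

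**Lemma C.3.** *Fix $w$ as in Lemma C.2 and let $\delta$ be sufficiently small. Suppose that, from some time on, a sequence of positive images gives a $\delta$-orbit and satisfies*
$$\big|(u_j+v_j)/(\varepsilon\nu_j)-1\big|\le\delta\quad\text{for all } j. \tag{12}$$
*In case (ii) of Lemma C.2, the sequence undergoes cyclic collapse.*

*Proof.* Put $q_j=u_j/(\varepsilon\nu_j)=p_j(1+O(\delta))$. On $\mathcal P$, the differences $\ell_j-\log q_j$ are bounded and $0.09\le\sum_jq_j\le1$. Also,
$$f_{j+1}-f_{j+2}=89p_{j+1}+20p_{j+2}-109p_j.$$
So (2) holds with $(c_1,c_2)=(89,20)$ and error $O(\delta)$. Lemma C.2(ii) gives (3), with $\kappa$ independent of $\delta$. Theorem 4.1 applies. ∎

The constants are chosen in the following order. First comes the absolute constant $\rho$ of App. C.4, followed by $w$, $\delta$, $\varepsilon$ and $\omega$. By Lemma C.1, for small $\varepsilon$ every positive orbit of $T$ gives a $\delta$-orbit and satisfies (12) from pass 3 onwards.

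### C.3 Proof of parts (a) and (c)

Start from the all-ones image and let $\varepsilon\to0$. The first three pairs of multipliers have the limits
$$(\alpha_1,\beta_1)=\Big(\frac{10}3,\frac{100}3\Big),\qquad(\alpha_2,\beta_2)\to\Big(\frac{30}{13},\frac{30}{11}\Big),\qquad(\alpha_3,\beta_3)\to\Big(10,\frac{130}3\Big).$$
By (8), $\alpha_n/\beta_n\to1$ for each $n\ge4$. Hence
$$\big(e^{\ell_1(3)},e^{\ell_2(3)},e^{\ell_3(3)}\big)\to\Big(\frac{11}{130},\frac{33}{169},\frac3{130}\Big).$$
This point is off the diagonal and has $0.28<N<0.29$. Choose $w$ so that $W<-2w$ there. For small $\varepsilon$, the orbit is in case (ii) at time 3, and Lemma C.3 proves (a).

For (c), fix such an $\varepsilon$ and let $\mathcal K$ be the closure of $T^3(\Omega)$. By (6), it is a compact subset of $\Omega$. By (5), (6) and continuity, it has a compact neighborhood $\mathcal K'$ in $\Omega$ on which (12) holds and
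$$\big|\log(G_{u_j}/G_{v_j})-hf_j(p)\big|\le h\delta/2.$$

Consider a sequence satisfying (4). For small $\omega$, continuity puts $x(3)$, $x(4)$ and $x(5)$ in $\mathcal K'$, and gives $p(3)\in\mathcal P$ and $W\le-w$ at time 3. Since $T^3(\mathcal K')\subset\mathcal K$, uniform continuity on compact sets shows that, for small $\omega$,
$$x(k)\in\mathcal K'\ \Longrightarrow\ x(k+3)\in\mathcal K'.$$
So the sequence stays in $\mathcal K'$ from time 3. Its first three terms also lie in a fixed compact subset of $\Omega$. If $\omega\le h\delta/4$, it gives a $\delta$-orbit from time 3, and Lemma C.3 applies. ∎

### C.4 Proof of part (b)

By Lemmas C.2 and C.3, it suffices to show that case (iii) occurs only for a null set of initial images. Regard (7) as a map of $(\ell,\zeta)$. Let $\mathcal Z$ be the closed set of points whose forward orbits stay in $\{|\ell-\ell^*|\le\rho,\ |\zeta|\le R\}$.

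**Step 1: $\mathcal Z$ is null in $\mathbb R^5$.** Write $f(p)=22\cdot\mathbf 1-Cp$. The derivative of $f$ in $\ell$ at $\ell^*$ is $J=-\frac{20}{441}C$. Split $\xi\in\mathbb R^3$ into its component $\xi_\parallel$ along $\mathbf 1$ and its orthogonal component $\xi_\perp$. The circulant matrix $C$ preserves this splitting, and
$$C\xi_\parallel=462\,\xi_\parallel,\qquad \xi_\perp\cdot C\xi_\perp=-\tfrac{69}2|\xi_\perp|^2.$$

Take two points of $\mathcal Z$ with the same $\zeta$ and the same $\ell_\parallel$. Let $\xi(k)$ and $\chi(k)$ be the differences of their orbits in $\ell$ and in $\zeta$. If $|\chi|\le\rho|\xi|$ and $\varepsilon\le\rho\le1$, then (7) gives
$$\xi(k+1)=\xi+hJ\xi+O(h\rho|\xi|),\qquad |\chi(k+1)|=O(\varepsilon|\xi|).$$
The inequality $|\chi|\le\rho|\xi|$ holds initially. It therefore holds for all $k$ when $\varepsilon$ is small compared with $\rho$.

Let $Q=|\xi_\perp|^2-|\xi_\parallel|^2$. Since $69\cdot\frac{20}{441}>3$, a sufficiently small absolute constant $\rho$ gives
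$$\Delta Q\ge h\big(3-O(\rho)\big)|\xi|^2\ge h|\xi|^2\ge hQ.$$
If the two points are distinct, then $Q(0)>0$ and so $Q(k)\to\infty$. This contradicts $|\xi|\le2\rho$. Thus $\mathcal Z$ meets each plane of constant $(\zeta,\ell_\parallel)$ at most once, and it is null by Fubini's theorem.

**Step 2: its preimages are null.** Let $\mathcal M_m$ be the five-dimensional manifold of positive images that fit partition $m$. The kernel of the derivative of step (1) at $x$ consists of the vectors $(c_ix_i)_i$ with $c$ constant on each block. In particular, the first step is a submersion onto $\mathcal M_1$.

Consider a vector in the kernel for partition $m+1$, with block values $c_{\mathsf U},c_{\mathsf V},c_{\mathsf P},c_{\mathsf S}$. Suppose it is tangent to $\mathcal M_m$, so that it sums to zero over each block of partition $m$. The sums over $\mathsf S_m$, $\mathsf P_m$, $\mathsf U_m$ and $\mathsf V_m$ give, in turn,
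$$c_{\mathsf U}=0,\qquad c_{\mathsf V}=0,\qquad c_{\mathsf P}=0,\qquad c_{\mathsf S}=0.$$
So every later step is a local diffeomorphism from $\mathcal M_m$ to $\mathcal M_{m+1}$. The map $x(0)\mapsto x(k)$ therefore has rank five everywhere.

For $k\ge3$, this map factors smoothly through $(\ell(k),\zeta(k))$, by Lemma C.1. Hence $x(0)\mapsto(\ell(k),\zeta(k))$ is a submersion, and the preimage of $\mathcal Z$ is null. Every initial image in case (iii) lies in one of these countably many preimages. ∎

## D Proofs of the Corollaries

We use Theorem 5.1(c) in the following form. Suppose a family of pass maps has multipliers $\tilde G$ that converge to $G$ uniformly on compact subsets of $\Omega$. Then all maps far enough along the family produce cyclic collapse from the all-ones image.

Indeed, choose a map with $|\log(\tilde G_i/G_i)|\le\omega$ on the compact set in part (c). Any finite sequence satisfying (4) can be continued by $T$, so it lies in that set. Induction now gives (4) for the whole orbit.

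### D.1 Proof of Corollary 6.1

For each method, the pass multipliers are jointly continuous in $(x,A,y)$, for $x\in\Omega$ and nonnegative $(A,y)$ near the partition problem. At that problem they equal $G$, by Proposition 3.1. This proves the collapse.

The partition matrix is injective. The blocks $\mathsf S_m$ determine all $s_j$. The blocks $\mathsf U_m$ and $\mathsf V_m$ then determine the sums $u_m+u_{m-1}$ and $v_m+v_{m-1}$, and these determine $u$ and $v$. Nearby matrices are injective as well. ∎

### D.2 Proof of Corollary 6.2

On a partition, a relaxed step rescales each block as a whole. It changes the mass $\mu$ of block $B$ to $(1-\lambda)\mu+\lambda y_B$ for RBI-EMML, and to $\mu^{1-\lambda}y_B^\lambda$ for the other two methods. List each of the three partitions $L$ times in succession. As $L\to\infty$, the pass multipliers converge to $G$ uniformly on compact subsets of $\Omega$. ∎

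### D.3 Proof of Corollary 6.3

Fix $\varepsilon<\eta$ as in Theorem 5.1, and an integer $L$ with $\theta=10^{1/L}<1+\eta$. Add two pixels $z,z'$, and let $H$ be large.

For a set $F$ of the original nine pixels, an *amplification of $F$* consists of two successive partitions:

1. the block $F\cup\{z\}$ with datum $\theta H$, and its complement with datum $H$;
2. the block $\{z\}$ with datum $H$, and its complement with datum $H$.

Suppose $z,z'=H+O(1)$ and the other pixels are $O(1)$ as $H\to\infty$. An amplification preserves these bounds. It multiplies the pixels of $F$ by $\theta+O(1/H)$, and the other original pixels by $1+O(1/H)$.

Replace partition $m$ by the following list:

1. the blocks $\mathsf U_m,\mathsf V_m,\mathsf P_m,\mathsf S_m,\{z\},\{z'\}$, with data $1,1,\varepsilon,1,H,H$;
2. $L$ amplifications of $\mathsf U_m\cup\mathsf V_m$;
3. $L$ amplifications of $\mathsf V_m$.

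The first item resets $z$ and $z'$, so the list defines a map of the original nine pixels. As $H\to\infty$, its multipliers converge locally uniformly to those of the original step, with data $10,100,\varepsilon,1$. Cyclic collapse follows for large $H$.

Let $x^*$ have $s_j=1$, $u_j=v_j=\varepsilon/2$ and $z=z'=H$. Its sums over $\mathsf U_m,\mathsf V_m,\mathsf P_m,\mathsf S_m$ are $1+\varepsilon,\ 1+\varepsilon,\ \varepsilon,\ 1$. Its sums over all other blocks are $H+O(1)$. Thus every relative error is at most $\eta$ when $H$ is large.

Finally, precede every partition by a copy of itself with the data $2(Ax^*)_i-y_i$. These data are positive and have relative errors of the same size. The copy does not affect the image after the following step, because (1) erases any prior rescaling of its blocks.

The Poisson log-likelihood of the enlarged problem is, up to a constant,
$$2\sum_i\big[(Ax^*)_i\log(Ax)_i-(Ax)_i\big],$$
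where the sum runs over the rows before duplication. It is maximal exactly when $Ax=Ax^*$. The matrix is injective as in App. D.1, so $x^*$ is the unique maximizer. Full-batch EM converges to a maximizer from every positive start [19], and hence converges to $x^*$. ∎

### D.4 Proof of Corollary 6.4

Index the table by $(i_1,i_2,i_3,e)$, with $i_m\in\{\mathsf U,\mathsf V,\mathsf P,\mathsf S\}$ and $e\in\{0,1\}$. Let $Y=111+\varepsilon$ and let $H$ be large. Prescribe the following margins, in this order.

- The $(i_1,i_2,i_3)$-margin equals $H+Y/9$ on the nine triples of Sec. 5, and zero elsewhere.
- For $m=1,2,3$, the $(i_m,e)$-margin equals $y_B$ at $(B,0)$ and $H|B|$ at $(B,1)$. Here $|B|$ is the number of pixels in block $B$.

All four margins have total $9H+Y$. As usual, a cell that has become zero remains zero.

The first step leaves eighteen equal nonzero cells, nine in each layer $e=0,1$. Group the later steps in fours, so that each group ends with the $(i_1,i_2,i_3)$-margin. The first three steps of a group apply $T$ to layer 0 and leave it with total mass $Y$.

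We claim that they also leave every nonzero cell of layer 1 at $H+O(1)$, uniformly in time. In the first group these cells equal $H$ exactly. Whenever the claim holds, the fourth step multiplies each nonzero cell by $1+O(1/H)$. For large $H$, layer 0 then has mass at most $2Y$, so each nonzero cell of layer 1 is within $2Y$ of $H$. The next three steps multiply these cells by $1+O(1/H)$, with a constant depending only on $Y$. This proves the claim by induction.

The map $T$ is unchanged by a rescaling of its argument, so we may take the initial layer 0 to be the all-ones image. For large $H$, layer 0 therefore satisfies (4), and it undergoes cyclic collapse. Its averages over groups do not converge, so the iterates approach no limit cycle. ∎
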